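\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\def\A{\mathcal{A}}
\def\R{\mathbb{R}}
\def\e{\mathbf{e}}
\def\pr{\mathrm{pr}}
\def\dist{\mathrm{dist}}
\def\diag{\mathrm{diag}}
\def\re{\mathrm{Re}\,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Universality of Optimal Dynamics for Concave Spatial Ramsey Growth Models on the Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal paths of the one-sector spatial Ramsey model on the circle, with diffusion of capital and an infinite horizon. Utility and technology are smooth, increasing and strictly concave, and preferences are the same at all locations. For every such utility function and every positive discount rate, we prove that any vector field on a compact manifold is reproduced by interior optimal paths, provided that the diffusion coefficient is small and the technology depends suitably on the location. The reproduction holds up to an arbitrarily small $C^1$ error and a constant change of speed, on an invariant manifold that attracts all optimal paths starting near it. In particular, optimal cycles and chaotic attractors of arbitrarily high dimension occur. The technology can be taken arbitrarily close, together with two derivatives in capital, to any homogeneous neoclassical technology at whose steady state the classical curvature condition holds with equality and the third derivative of utility is nonzero. The fluctuations that we construct are small and slow. \\

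\noindent
{\bfseries MSC2020 Subject Classification:} Primary: 49K20, 91B62, 91B72; Secondary: 37D10, 37L10, 37N40 \\

\noindent
{\bfseries OR/MS Subject Classification:} Dynamic programming/optimal control: Applications; Deterministic
\end{abstract}

\section{Introduction}
A theory of optimal growth is ultimately asked to say what optimal paths do in the long run. For the one-sector Ramsey model the answer is classical: capital moves monotonically to the modified golden rule, whatever the discount rate. The spatial Ramsey model of Brito \cite{br04} and Boucekkine, Camacho and Zou \cite{bcz09} places one such economy at each location and lets capital diffuse from rich locations to poor ones. Its state is a function of the location, and its optimality conditions couple a forward heat equation for capital with a backward heat equation for prices.

Frankowska and Sagara \cite{fs18} derived adjoint inclusions, sensitivity relations and a transversality condition for infinite horizon problems in Banach spaces. They applied these to a spatial Ramsey model on the circle with immobile capital, and wrote down the conditions for a stationary point of the resulting dynamical system. They name nonconvexity and nonsmoothness as two main causes of complex economic dynamics. This raises the question of how complex the system can be when capital is mobile and neither cause is present. One might expect convergence, since each isolated location converges and diffusion evens out differences.

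The known results concern steady states and balanced growth. In the spatial AK model, detrended capital converges under restrictions on the parameters and the initial state; see \cite{bcf13,cfg21} and the survey \cite{fffg25}. With decreasing returns, Brito \cite{br04} and Brock and Xepapadeas \cite{bx08} showed by linearization that diffusion can destabilize a uniform optimal steady state, which points to stationary agglomerations. Agglomerations caused by spillovers are studied in \cite{bxy14}. We know of no published example of even a periodic optimal path in the one-sector neoclassical model with diffusion.

We show that this model admits every kind of finite-dimensional dynamics that survives small perturbations. Fix a smooth, increasing, strictly concave utility function and a positive discount rate, and take any $C^1$ vector field on a compact manifold. For each sufficiently small diffusion coefficient, we construct a location-dependent neoclassical technology whose optimal paths follow an arbitrarily good $C^1$ approximation of this field, at reduced speed, on a locally attracting invariant manifold (Theorem \ref{main} and Corollary \ref{cor1}). These paths are the unique optima from their initial states, and no constraint binds along them.

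The construction needs very little heterogeneity. Cass and Shell \cite{cs76} and Rockafellar \cite{ro76} proved that a steady state is stable when the curvature of the Hamiltonian exceeds a quarter of the squared discount rate. We start from any homogeneous economy for which the two quantities are equal and the third derivative of utility is nonzero at the steady state. Output and its first two derivatives in capital are then changed by arbitrarily small amounts. Thus arbitrary dynamics appear at the very boundary of the classical stability condition. Logarithmic utility with the technology $x^{4/5}$ and no depreciation lies on this boundary for every discount rate.

For multisector models, optimal cycles were found by Benhabib and Nishimura \cite{bn79}. Boldrin and Montrucchio \cite{bm86} showed that any smooth policy is optimal for some concave problem with heavy discounting; see \cite{so90} for continuous time and \cite{nsy94} for chaos with weak discounting. The indeterminacy theorems \cite{bm86,so90} design a return function of all stocks and investments. Here utility is prescribed, production at a location uses only the capital at that location, and locations interact only through the Laplacian.

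Our method descends from the realization of vector fields in parabolic equations on center manifolds; see Fiedler and Pol\'a\v{c}ik \cite{fp90}, Pol\'a\v{c}ik \cite{po95} and Vakulenko \cite{va18}. Those works use a nonlocal term or at least two space dimensions. On the circle the linearized optimality system has a kernel of dimension at most four, and its coefficients are restricted by the Hamiltonian structure. The main work is therefore to build a steady state with an arbitrarily long Jordan block, with the other modes of the optimal dynamics stable (Theorem \ref{linear}), and to use that block to amplify a very weak nonlinearity.

Section 2 gathers the facts on invariant manifolds that we need. Section 3 presents the model and its support prices. Section 4 states the main results, and Section 5 draws consequences for growth theory. Appendix I proves the auxiliary propositions and Appendix II proves the two theorems of Section 4.

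\section{Preliminaries}
Throughout, $M$ is a compact smooth Riemannian manifold without boundary, ``smooth'' means $C^\infty$, and $C$ denotes a constant that may change from line to line. Coordinates in $\R^n$ are numbered from $0$ to $n-1$. The last unit vector is $\e$, and $J$ is the shift $J\zeta=(\zeta_1,\dots,\zeta_{n-1},0)$. A \textit{companion matrix} is a matrix that differs from $J$ only in its last row.

Consider a rule that assigns a path $x(\cdot)$ to each initial state $\xi$ in an open subset of a Banach space. It will be either a differential equation or an optimization problem. A compact invariant set $K$ \textit{attracts with asymptotic phase} if there are $C,\gamma>0$ such that, for each $\xi$ near $K$, the path from $\xi$ is defined on $\R_+$ and some path $x^*(\cdot)$ in $K$ satisfies
$$
\|x(t)-x^*(t)\|\le Ce^{-\gamma t}\dist(\xi,K)\quad\text{for every $t\ge0$}.
$$
Let $Z$ be a $C^1$ vector field on $M$. The rule \textit{realizes $Z$ within $\varepsilon$} if there are a $C^1$ vector field $\tilde Z$ with $\|\tilde Z-Z\|_{C^1}<\varepsilon$, a $C^1$ embedding $\Theta$ of $M$ into the open set, and $\tau>0$ with two properties: $t\mapsto\Theta(u(\tau t))$ is a path for each integral curve $u(\cdot)$ of $\tilde Z$, and $\Theta(M)$ attracts with asymptotic phase. This notion depends only on the rule near $\Theta(M)$. It is preserved by smooth changes of coordinates and by changes of the time unit.

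\begin{thm}[Takens {\cite[Theorem 3]{ta81}}]
\label{takens}
Let $n_0=2\dim M+1$. For a dense set of pairs consisting of a smooth vector field $Z$ and a smooth function $\phi$ on $M$, the map $(\phi,Z\phi,\dots,Z^{n_0-1}\phi):M\to\R^{n_0}$ is an embedding.
\end{thm}

A smooth submanifold $M\subset\R^{n_0}$ that is invariant for a smooth vector field is \textit{normally attracting} if the following holds for some $\omega_1>\omega_0\ge0$. The linearized flow has norm at most $Ce^{\omega_0|t|}$ on $TM$, and it induces maps of norm at most $Ce^{-\omega_1t}$, $t\ge0$, on the quotients $\R^{n_0}/T_uM$.

\begin{thm}[Fenichel \cite{fe71}; Hirsch, Pugh and Shub {\cite[Theorem 4.1]{hps77}}]
\label{hps}
Let $M\subset\R^{n_0}$ be normally attracting for $Y_0$. Every $C^1$ vector field $Y$ sufficiently $C^1$ close to $Y_0$ near $M$ has an invariant $C^1$ manifold that attracts with asymptotic phase. This manifold is the graph of a section of the normal bundle of $M$, and the section tends to zero in $C^1$ as $Y\to Y_0$.
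\end{thm}

Our optimality system is ill posed as an initial value problem, so we need a reduction principle in which only part of the initial value is prescribed. Let $X$ and $E$ be Hilbert spaces and $\pr:X\to E$ a linear map of norm at most one. An operator $\A$ in $X$ has a \textit{splitting with constants $(C_0,\gamma)$} if $X=X_s\oplus X_c\oplus X_u$ with invariant summands, $\dim X_c<\infty$, and the following conditions hold.
\begin{enumerate}[\rm(a)]
\item The parts of $\A$ generate a forward $C_0$-semigroup $T_s$, a group $T_c$ and a backward $C_0$-semigroup $T_u$. Composed with the corresponding projections, they satisfy
$$
\|T_s(t)\|+\|T_u(-t)\|\le C_0e^{-3\gamma t},\qquad\|T_c(\pm t)\|\le C_0e^{\gamma t}\qquad(t\ge0).
$$
\item The map $\pr:X_s\oplus X_c\to E$ has an inverse of norm at most $C_0$.
\end{enumerate}
A \textit{solution} of $\dot y=\A y+N(y)$ is a continuous function whose three components satisfy the variation of constants formula, taken backward in time in $X_u$.

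\begin{prop}
\label{reduction}
There are $\mu_0,C>0$, depending only on $(C_0,\gamma)$, such that the following holds for every $C^1$ map $N:X\to X$ with $\|N\|_{C^1(X)}\le\mu\le\mu_0$.
\begin{enumerate}[\rm(i)]
\item There is a $C^1$ map $H:X_c\to X_s\oplus X_u$ with $\|H\|_{C^1}\le C\mu$ such that $y=z+H(z)$ solves $\dot y=\A y+N(y)$ whenever $z$ solves the reduced equation
$$
\dot z=\A z+T_c(0)N(z+H(z)).
$$
The map $z\mapsto\pr(z+H(z))$ is a $C^1$ embedding.
\item Let $K$ attract with asymptotic phase for the reduced equation, and let $\hat K$ be its lift to the graph of $H$. There are $C',\gamma'>0$ such that, for each $w\in E$ near $\pr\,\hat K$, some solution $y$ on $\R_+$ with $\pr\,y(0)=w$ and some solution $y^*$ in $\hat K$ satisfy
$$
\|y(t)-y^*(t)\|\le C'e^{-\gamma't}\dist(w,\pr\,\hat K)\quad\text{for every $t\ge0$}.
$$
\end{enumerate}
\end{prop}

The next result reduces arbitrary vector fields to scalar equations of high order whose nonlinear term involves only derivatives of low order.

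\begin{prop}
\label{scalar}
Let $Z$ be a $C^1$ vector field on $M$ and $\varepsilon>0$. There are integers $n_0,m\ge1$, a companion matrix $\Lambda$ of size $n=2mn_0$, a polynomial $P$ of degree at most $m$ in $\zeta_0,\dots,\zeta_{n_0-1}$ only, and an open ball $B\subset\R^n$ about the origin with the following property. Every $C^1$ vector field that is sufficiently close in $C^1(B)$ to $\Lambda\zeta+P(\zeta)\e$ realizes $Z$ within $\varepsilon$.
\end{prop}

\noindent
Both propositions are proved in Appendix I.

\section{The Spatial Ramsey Problem with an Infinite Horizon}
\subsection{Preferences and Technology}
Locations form the circle $I=\R/2\pi\mathbb Z$, and $E=H^1(I)$ is the space of capital profiles. It is a Banach algebra embedded in $C(I)$. Let $r>0$ be the discount rate, $\delta\ge0$ the depreciation rate and $d>0$ the diffusion coefficient. We impose the following hypotheses on a utility function $U$ and a homogeneous benchmark technology $F_0$.

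\begin{description}
\item[$\mathbf{(H_1)}$] $U$ is smooth on $(0,\infty)$ with $U'>0>U''$, and $U(0)=U(0+)\in[-\infty,\infty)$.
\item[$\mathbf{(H_2)}$] $F_0$ is continuous on $\R_+$ and smooth on $(0,\infty)$, with $F_0(0)=0$, $F_0'>0>F_0''$, $F_0'(0+)=\infty$ and $F_0'(\infty)=0$.
\end{description}

The modified golden rule of the benchmark is given by $F_0'(\bar x)=r+\delta$, $\bar c=F_0(\bar x)-\delta\bar x>0$ and $\bar q=U'(\bar c)$. A technology $F:I\times\R_+\to\R_+$ is an \textit{$\varepsilon$-perturbation} of $F_0$ if each $F(\theta,\cdot)$ satisfies $\mathrm{(H_2)}$, the difference $F-F_0$ is smooth in $(\theta,x)$ and vanishes for $|x-\bar x|\ge\varepsilon$, and
$$
|\partial_x^j(F-F_0)|\le\varepsilon\quad\text{on $I\times\R_+$ for $j=0,1,2$}.
$$
Write $f(\theta,x)=F(\theta,x)-\delta x$. Given a nonnegative $\xi\in E$, the planner solves
\begin{equation}
\label{P}
\begin{aligned}
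&\max\int_0^\infty\int_Ie^{-rt}U(c(t,\theta))\,d\theta\,dt\\
&\text{s.t. }x_t=d\,x_{\theta\theta}+f(\theta,x)-c,\quad x\ge0,\quad c\ge0,\quad x(0)=\xi.
\end{aligned}
\tag{P}
\end{equation}
A pair is \textit{admissible} if $x\in C(\R_+,L^1(I))$, $c\in L^1_{\mathrm{loc}}(\R_+\times I)$, and the constraints hold, the equation in the sense of distributions. Since $f(\theta,x)-rx$ is bounded above, integrating the equation shows that $e^{-rt}c$ is integrable. As $U(c)\le C(1+c)$, the objective is well defined in $[-\infty,\infty)$. Its supremum $V(\xi)$ is the \textit{value function}.

\subsection{Support Prices and the Curvature Condition}
Let $D=(U')^{-1}$ be the demand function. The Hamiltonian system for capital $x$ and its current price $q$ is
\begin{equation}
\label{ham}
x_t=d\,x_{\theta\theta}+f(\theta,x)-D(q),\qquad q_t=-d\,q_{\theta\theta}+(r-f_x(\theta,x))q.
\end{equation}
The discounted price $e^{-rt}q(t)$ plays the role of the adjoint variable of \cite{fs18}. We call a distributional solution $(x,q)\in C(\R_+,E\times E)$ \textit{regular} if its values lie in a compact subset of $(0,\infty)\times U'((0,\infty))$.

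\begin{prop}
\label{suff}
Suppose that $\mathrm{(H_1)}$ and $\mathrm{(H_2)}$ hold, $F$ is an $\varepsilon$-perturbation of $F_0$, and $(x,q)$ is a regular solution of \eqref{ham}. Then $(x,D(q))$ is the unique optimal pair for \eqref{P} with $\xi=x(0)$. Moreover, for every $t\ge0$ and every nonnegative $\xi'\in E$,
$$
V(\xi')\le V(x(t))+\int_Iq(t)(\xi'-x(t))\,d\theta.
$$
\end{prop}

The curvatures of the Hamiltonian in price and in capital at the golden rule are
$$
\alpha_0=-1/U''(\bar c),\qquad\beta_0=-\bar qF_0''(\bar x).
$$
The argument of \cite{cs76,ro76} is unaffected by diffusion, and it gives the following.

\begin{prop}
\label{turnpike}
Suppose that $\mathrm{(H_1)}$ and $\mathrm{(H_2)}$ hold and $\alpha_0\beta_0>r^2/4$. Then there is $\varepsilon>0$ with the following property. For every $d>0$ and every $\varepsilon$-perturbation of $F_0$, any two regular solutions $(x_i,q_i)$ of \eqref{ham} with $|x_i-\bar x|<\varepsilon$ and $|q_i-\bar q|<\varepsilon$ everywhere satisfy $\int_0^\infty\|x_1(t)-x_2(t)\|_{L^2}^2dt<\infty$. In particular, such solutions include no cycle and at most one steady state.
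\end{prop}

\noindent
These two propositions are standard. Their short proofs are in Subsection \ref{apdx-prices}.

\section{Universality of the Optimal Dynamics}
\subsection{Realization of Arbitrary Vector Fields}
We now place the benchmark on the boundary of the curvature condition.

\begin{description}
\item[$\mathbf{(H_3)}$] $\alpha_0\beta_0=r^2/4$ and $U'''(\bar c)\ne0$.
\end{description}

\begin{thm}
\label{main}
Suppose that $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ hold. Let $Z$ be a $C^1$ vector field on $M$ and let $\varepsilon>0$. Then there is $d_0>0$ such that, for every $d\in(0,d_0)$, the optimal paths of \eqref{P} realize $Z$ within $\varepsilon$ for some $\varepsilon$-perturbation $F$ of $F_0$. More precisely, there are an open set $O\subset E$, a $C^1$ embedding $\Theta:M\to O$, a $C^1$ vector field $\tilde Z$ with $\|\tilde Z-Z\|_{C^1}<\varepsilon$, and constants $\tau,\gamma,C>0$ such that:
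\begin{enumerate}[\rm(i)]
\item For every $\xi\in O$, problem \eqref{P} has a unique optimal pair. It is $(x,D(q))$ for a regular solution of \eqref{ham} with $|x-\bar x|<\varepsilon$ and $|q-\bar q|<\varepsilon$ everywhere.
\item For every integral curve $u(\cdot)$ of $\tilde Z$, the optimal path from $\Theta(u(0))$ is $t\mapsto\Theta(u(\tau t))$.
\item For every $\xi\in O$ there is an integral curve $u(\cdot)$ of $\tilde Z$ such that the optimal path from $\xi$ satisfies
$$
\|x(t)-\Theta(u(\tau t))\|_E\le Ce^{-\gamma t}\dist(\xi,\Theta(M))\quad\text{for every $t\ge0$}.
$$
\end{enumerate}
\end{thm}

\noindent
The proof is given in Subsection \ref{apdx-main}.

\begin{rem}
By Proposition \ref{turnpike}, the theorem is false if $\alpha_0\beta_0>r^2/4$. To interpret the threshold, linearize \eqref{ham} at $(\bar x,\bar q)$ with $F=F_0$. The eigenvalues at frequency $j$ are
$$
r/2\pm\sqrt{(dj^2-r/2)^2+\alpha_0\beta_0},
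$$
and the lower sign corresponds to the optimal dynamics. Hence the equality in $\mathrm{(H_3)}$ marks the onset of the instability found in \cite{br04,bx08}. The critical frequency is $\sqrt{r/(2d)}$.
\end{rem}

\begin{rem}
The theorem is local. The manifold $\Theta(M)$, the set $O$ and the speed $\tau$ are small, and we give no lower bounds for them. We also claim no smallness for derivatives of $F-F_0$ in $\theta$, or for its derivatives of order three or more in $x$.
\end{rem}

\subsection{Steady States with Long Jordan Blocks}
Let $p$ and $\beta$ be smooth positive functions on $I$, with $p$ close to $\bar q$. Put $\alpha=-D'(p)$ and $\nu=dp''/p$. If
\begin{equation}
\label{jet}
f(\theta,\bar x)=D(p),\qquad f_x(\theta,\bar x)=r-\nu,\qquad f_{xx}(\theta,\bar x)=-\beta/p,
\end{equation}
then $(\bar x,p)$ is a steady state of \eqref{ham}. With $\partial=\partial/\partial\theta$, the linearization there is
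\begin{equation}
\label{A}
\A=\begin{pmatrix}d\partial^2+r-\nu&\alpha\\ \beta&-d\partial^2+\nu\end{pmatrix}.
\end{equation}
This operator has compact resolvent and smooth generalized eigenfunctions. Its spectrum is therefore the same in $L^2(I)^2$ and in $X=E\times E$. Adjoints are taken in $L^2(I)^2$.

\begin{thm}
\label{linear}
Suppose that $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ hold. Let $n\ge2$, $m\ge1$ and $\varepsilon'>0$. For every sufficiently small $d>0$, there are smooth positive $p$ and $\beta$ with $|p-\bar q|+|\beta-\beta_0|+|\nu|<\varepsilon'$ such that:
\begin{enumerate}[\rm(i)]
\item The only eigenvalue of $\A$ in the strip $0\le\re\lambda\le r/2$ is zero, and it has a single Jordan block, of size $n$.
\item Let $w_0,\dots,w_{n-1}$ be the first components of a basis of the generalized kernel of $\A$. Let $\psi_0,\dots,\psi_{n-1}$ be the second components of a basis of the generalized kernel of $\A^*$. Then, for each $l=0,\dots,m$, the functions
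$$
\psi_iw_0^{j_0}\cdots w_{n-1}^{j_{n-1}},\qquad0\le i<n,\quad j_0+\dots+j_{n-1}=l,
$$
are linearly independent.
\end{enumerate}
\end{thm}

\noindent
The proof occupies Subsections \ref{apdx-word}--\ref{apdx-linear}. Property (ii) does not depend on the bases. It is the analogue of the algebraic independence condition in \cite{po95}.

The mechanism is as follows. For small $d$, a nearly critical mode is a wave of the critical frequency with a slowly varying amplitude in $\R^2$, as in \cite{nw69}. The amplitude obeys a system of two heat equations with a matrix potential. Variations of the product $\alpha\beta$ produce the symmetric part of the potential, and the spatial gradient of the ratio $\alpha/\beta$ produces its antisymmetric part. The latter makes Jordan blocks possible. It is controlled through $p$, which is where $U'''(\bar c)\ne0$ is used.

\section{An Application: Cycles and Chaos in Neoclassical Growth}
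Hypothesis $\mathrm{(H_3)}$ places no restriction on preferences.

\begin{cor}
\label{cor1}
For every $U$ satisfying $\mathrm{(H_1)}$, every $r>0$ and every $\delta\ge0$, there is a benchmark $F_0$ satisfying $\mathrm{(H_2)}$ for which the conclusion of Theorem \ref{main} holds.
\end{cor}

\begin{proof}
A positive, strictly decreasing function on $(0,\infty)$ is not affine, so $U'''(\bar c)\ne0$ for some $\bar c$. Take $\bar x\in(0,\bar c/r)$ and prescribe
$$
F_0(\bar x)=\bar c+\delta\bar x,\qquad F_0'(\bar x)=r+\delta,\qquad F_0''(\bar x)=\frac{r^2U''(\bar c)}{4U'(\bar c)}.
$$
Since $F_0(\bar x)>\bar xF_0'(\bar x)>0>F_0''(\bar x)$, these values extend to a function satisfying $\mathrm{(H_2)}$, and $\mathrm{(H_3)}$ holds.
\end{proof}

\begin{exmp}
Let $F_0(x)=x^a$ with $0<a<1$, and $U'(c)=c^{-\sigma}$ with $\sigma>0$. Then $U'''>0$ and
$$
\alpha_0\beta_0=\frac{(1-a)(r+\delta)(r+(1-a)\delta)}{a\sigma}.
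$$
For each $(a,r,\delta)$, exactly one $\sigma$ satisfies $\mathrm{(H_3)}$. If $\delta=0$, it is $\sigma=4(1-a)/a$, independently of $r$. For $a=4/5$ this is logarithmic utility.
\end{exmp}

\begin{cor}
Suppose that $\mathrm{(H_1)}$--$\mathrm{(H_3)}$ hold, and let $k\ge1$ and $\varepsilon>0$. For every sufficiently small $d$, each of the following occurs for some $\varepsilon$-perturbation of $F_0$.
\begin{enumerate}[\rm(i)]
\item There are at least $k$ optimal steady states and at least $k$ optimal cycles, each of which attracts all optimal paths starting near it.
\item There is an invariant manifold of dimension at least $k$ that attracts with asymptotic phase, and on which the optimal paths form a transitive flow with dense periodic orbits and positive topological entropy.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), let $Z$ be a vector field on the two-dimensional sphere with $k$ hyperbolic sinks and $k$ hyperbolic attracting cycles. For (ii), let $Z$ generate the geodesic flow on the unit tangent bundle of a compact hyperbolic manifold of large dimension. This is a transitive Anosov flow. In both cases the stated properties persist under small $C^1$ perturbations \cite{kh95}, so Theorem \ref{main} applies after decreasing $\varepsilon$.
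\end{proof}

\begin{rem}
Both mobility and foresight are needed for cycles. If $d=0$, each location is a classical Ramsey economy and its optimal path is monotone. If $d>0$ but consumption follows a fixed local rule $c(\theta,x)$, as in a spatial Solow model, then the capital equation is a gradient flow in $L^2(I)$.
\end{rem}

\appendix
\section{Appendix I}
\subsection{Proof of Proposition \ref{reduction}}
(i): This is the global center manifold theorem; see \cite[Theorems 1 and 2]{vi92}, which includes the $C^1$ regularity. For small $\mu$, the contraction principle gives, for each $z\in X_c$, a unique solution $y^z$ on $\R$ with $T_c(0)y^z(0)=z$ and $\sup_te^{-2\gamma|t|}\|y^z(t)\|<\infty$. In that norm $y^z$ is Lipschitz in $z$, with a constant depending only on $(C_0,\gamma)$. The formula
$$
H(z)=\int_{-\infty}^0T_s(-s)N(y^z(s))\,ds-\int_0^\infty T_u(-s)N(y^z(s))\,ds
$$
gives $\|H\|_{C^1}\le C\mu$. The embedding property follows because $\pr$ is bounded below on $X_c$.

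(ii): For $z\in X_c$ and $b\in X_s$, consider on $\R_+$ the equation
$$
\tilde y(t)=T_s(t)b+\int_0^tT_s(t-s)R(s)\,ds-\int_t^\infty(T_c+T_u)(t-s)R(s)\,ds,
$$
where $R=N(y^z+\tilde y)-N(y^z)$. Its right-hand side is a contraction with constant $C\mu$ in each of the norms $\sup_te^{2\gamma t}\|\tilde y(t)\|$ and $\sup_te^{5\gamma t/2}\|\tilde y(t)\|$. The fixed point is bounded by $C\|b\|$ in both norms, and $y^z+\tilde y$ is a solution. The bound in the second norm makes tails uniformly small in the first, so the fixed point is continuous in $z$ in the first norm. Thus $\tilde y(0)=b+\Upsilon(z,b)$, where $\Upsilon$ is continuous, is $C\mu$-Lipschitz in $b$, and vanishes at $b=0$.

Choose $z_0\in K$ such that $w'=w-\pr(z_0+H(z_0))$ has norm $\dist(w,\pr\,\hat K)$. Let $S$ be the inverse of $\pr$ on $X_s\oplus X_c$. The condition $\pr(y^z(0)+\tilde y(0))=w$ reads
$$
(z-z_0)+b=Sw'-S\,\pr\bigl(H(z)-H(z_0)+\Upsilon(z,b)\bigr).
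$$
For small $\mu$, the right-hand side maps a product of balls $\|z-z_0\|,\|b\|\le C\|w'\|$ into itself, and it is a contraction in $b$. Solve the $X_s$ component for $b$ as a continuous function of $z$, and apply Brouwer's theorem to the $X_c$ component. We obtain a solution $y=y^z+\tilde y$ with $\pr\,y(0)=w$,
$$
\|y(t)-y^z(t)\|\le Ce^{-2\gamma t}\|w'\|,\qquad\dist(z,K)\le C\|w'\|.
$$
The hypothesis on $K$, applied to the reduced solution from $z$, completes the proof. \qed

\subsection{Proof of Proposition \ref{scalar}}
\textit{Step 1: Embedding.} By Theorem \ref{takens}, after a $C^1$ change of $Z$ smaller than $\varepsilon/2$ we may assume that $Z$ is smooth and that $(\phi,Z\phi,\dots,Z^{n_0-1}\phi)$ is an embedding. Identify $M$ with its image, and extend $Z^{n_0}\phi$ to a smooth function $P_1$ on $\R^{n_0}$. Then $Z$ is the restriction to $M$ of $Ju+P_1(u)\e$.

\textit{Step 2: Normal attraction.} We use a Gramian feedback, as in \cite{ko97}. Let $u(t)$ be the orbit of $u\in M$, and let $S_t:\R^{n_0}/T_uM\to\R^{n_0}/T_{u(t)}M$ be induced by the linearized flow. Choose $\omega_0$ such that $S_t$ and the linearized flow on $TM$ have norms $O(e^{\omega_0|t|})$, uniformly in $u$. Take $\omega>\omega_0+1$, and put
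$$
b(t)=S_t^{-1}[\e],\qquad G(u)=\int_0^\infty e^{-2\omega t}b(t)b(t)^\top dt.
$$
The linearized equation with a scalar input $k$ is $\dot v=Jv+(\nabla P_1(u(t))v+k)\e$. It is controllable on every interval, because a change of input turns it into a chain of integrators. Hence the vectors $b(t)$ span the quotient, and $G$ is positive definite. It is also continuous in $u$.

Pull the quotient equation back to time zero by $S_t$. It becomes $\dot v=b(t)k$, and $G(u(t))$ becomes $G_t=\int_t^\infty e^{-2\omega(s-t)}b(s)b(s)^\top ds$. We have $\dot G_t=2\omega G_t-bb^\top$. The feedback $k=-b^\top G_t^{-1}v$ therefore gives
$$
\frac{d}{dt}\,v^\top G_t^{-1}v=-2\omega\,v^\top G_t^{-1}v-k^2.
$$
In the original variables this feedback is the covector $-[\e]^\top G(u)^{-1}$, which is continuous in $u$ and annihilates $T_uM$. A close smooth approximation that annihilates $TM$ still gives the decay rate $\omega-1$. It is the differential along $M$ of a smooth function $P_2$ that vanishes on $M$. Thus $M$ is normally attracting for $Y_0(u)=Ju+(P_1+P_2)(u)\e$, and $Y_0|_M=Z$.

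Let $\mathsf p$ be the nearest point projection onto $M$. For $Y$ close to $Y_0$, Theorem \ref{hps} gives an invariant manifold $\Theta(M)$ with $\mathsf p\circ\Theta=\mathrm{id}$. The field induced on $M$ is $(\nabla\mathsf p\,Y)\circ\Theta$, which is of class $C^1$ and tends to $Z$ in $C^1$ as $Y\to Y_0$. Fix an open ball $B_0\supset M$ about the origin, and approximate $P_1+P_2$ in $C^1(B_0)$ by a polynomial $P_0$ of degree $m\ge1$. If the approximation is good enough, every field close to $Ju+P_0(u)\e$ in $C^1(B_0)$ realizes $Z$ within $\varepsilon/2$.

\textit{Step 3: Raising the order.} Put $n=2mn_0$ and $n_1=n-n_0$. For $\eta>0$, consider
\begin{equation}
\label{filter}
(1+\eta\,d/dt)^{n_1}\phi^{(n_0)}=P_0(\phi,\dots,\phi^{(n_0-1)}).
\end{equation}
In the variables $\zeta_j=\phi^{(j)}$ this is $\dot\zeta=\Lambda\zeta+P(\zeta)\e$, with a companion matrix $\Lambda$ and $P=\eta^{-n_1}P_0$. Introduce the global coordinates $u=(\zeta_0,\dots,\zeta_{n_0-1})$ and $\sigma_i=(1+\eta\,d/dt)^i\phi^{(n_0)}-P_0(u)$ for $0\le i<n_1$. With $\sigma_{n_1}=0$, equation \eqref{filter} becomes
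$$
\dot u=Ju+(P_0(u)+\sigma_0)\e,\qquad\dot\sigma_i=\eta^{-1}(\sigma_{i+1}-\sigma_i)-\nabla P_0(u)\dot u.
$$
Add any perturbation of $C^1$ norm at most $\eta$ on $\Omega=2B_0\times\{|\sigma|<2\}$. In the time $t/\eta$, the system consists of the fixed linear part $\dot u=0$, $\dot\sigma_i=\sigma_{i+1}-\sigma_i$ and a remainder of $C^1$ norm $O(\eta)$. Multiply the remainder by a fixed cutoff that is supported in $\Omega$ and equals one on $B_0\times\{|\sigma|\le1\}$.

For small $\eta$, Proposition \ref{reduction} applies with $X_u=\{0\}$ and $\pr=\mathrm{id}$. In the original time, the reduced field is $Ju+P_0(u)\e+O(\eta)$ in $C^1(B_0)$. By Step 2 and Proposition \ref{reduction}(ii), the perturbed system realizes $Z$ within $\varepsilon/2$, on a manifold near which the cutoff equals one. Fix such an $\eta$, and let $B$ be a ball in the coordinates $\zeta$ that contains the closure of $\Omega$. \qed

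\subsection{Proofs of Propositions \ref{suff} and \ref{turnpike}}
\label{apdx-prices}
Write $\langle\cdot,\cdot\rangle$ for the integral over $I$ of a product. When a price is paired with a capital profile, the two diffusion terms cancel. For distributional solutions this is justified by mollifying in $\theta$ and passing to the limit in the integrated identity.

\begin{proof}[Proof of Proposition \ref{suff}]
Put $c=D(q)$, and let $(x',c')$ be admissible from $\xi'$. The function
$$
\Gamma=\bigl[U(c)+q(c'-c)-U(c')\bigr]+q\bigl[f(\theta,x)+f_x(\theta,x)(x'-x)-f(\theta,x')\bigr]
$$
is nonnegative, and by strict concavity it vanishes only where $(x',c')=(x,c)$. Computing the derivative of $e^{-rt}\langle q,x'-x\rangle$ gives
$$
\int_0^T\!\!\int_Ie^{-rt}\bigl(U(c')-U(c)\bigr)=\langle q(0),\xi'-x(0)\rangle-e^{-rT}\langle q(T),x'(T)-x(T)\rangle-\int_0^T\!\!\int_Ie^{-rt}\Gamma.
$$
Since $x'\ge0$, the second term on the right is at most $e^{-rT}\langle q(T),x(T)\rangle$, which tends to zero. This proves optimality, uniqueness, and the inequality at $t=0$. Time translates of a regular solution are regular, so the inequality holds for every $t$.
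\end{proof}

\begin{proof}[Proof of Proposition \ref{turnpike}]
Choose positive $\alpha_1<\alpha_0$ and $\beta_1<\beta_0$ with $\alpha_1\beta_1>r^2/4$. Put $w=x_1-x_2$ and $v=q_1-q_2$. Omitting the argument $\theta$, we have
\begin{align*}
\frac{d}{dt}\langle w,v\rangle=\int_I\Bigl(&rwv-v\bigl(D(q_1)-D(q_2)\bigr)+q_1\bigl[f(x_1)-f(x_2)-f_x(x_1)w\bigr]\\
&+q_2\bigl[f(x_2)-f(x_1)+f_x(x_2)w\bigr]\Bigr)d\theta.
\end{align*}
For small $\varepsilon$, the integrand is at least $rwv+\alpha_1v^2+\beta_1w^2\ge(\beta_1-r^2/(4\alpha_1))w^2$. Since $\langle w,v\rangle$ is bounded, the integral in the statement is finite. Comparing a periodic solution with its time translates excludes cycles.
\end{proof}

\section{Appendix II}
\subsection{A Potential That Forces Algebraic Independence}
\label{apdx-word}
Fix $n\ge2$ and $m\ge1$, and let $\mathcal R=\R[\lambda]/(\lambda^n)$. A \textit{potential} is a step function $Q$ on an interval, with values in the real $2\times2$ matrices. A \textit{pair of chains} for $Q$ consists of $\mathcal R^2$-valued solutions $\Phi=\sum_{j<n}\lambda^j\Phi_j$ and $\Psi=\sum_{j<n}\lambda^j\Psi_j$ of
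\begin{equation}
\label{chains}
\Phi''=(\lambda-Q)\Phi,\qquad\Psi''=(\lambda-Q^\top)\Psi,
\end{equation}
such that neither $\Phi_0$ nor $\Psi_0$ vanishes identically. Jordan chains of length $n$ of $\partial^2+Q$ and its adjoint at the eigenvalue zero give such a pair. By uniqueness for the Cauchy problem, the restriction of a pair of chains to a subinterval is again one. Superscripts denote components in $\R^2$.

The proof of the next lemma adapts the construction of universal inputs in control theory; see Sussmann \cite{su79}.

\begin{lem}
\label{word}
There are potentials $Q$ on arbitrarily short intervals, with $\|Q\|\le1$ and $\int(Q-Q^\top)=0$, that have the following property. For every pair of chains, the $2n$ functions $\Phi_j^1,\Psi_j^1$ satisfy no nontrivial polynomial identity of degree at most $m+1$.
\end{lem}

\begin{proof}
For $Y=(\Phi,\Phi',\Psi,\Psi')\in\mathcal R^8$ and a $2\times2$ matrix $R$ over $\mathcal R$, put
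$$
\mathsf E(R)Y=(R\Phi',0,R^\top\Psi',0),\qquad\mathsf F(R)Y=(0,R\Phi,0,R^\top\Psi).
$$
Then \eqref{chains} reads $Y'=\mathsf A(Q)Y$ with $\mathsf A(Q)=\mathsf E(1)+\mathsf F(\lambda-Q)$. Call $Y$ \textit{nondegenerate} if $(\Phi_0,\Phi_0')\ne0$ and $(\Psi_0,\Psi_0')\ne0$. The equation preserves this property. Let $\mathcal G$ be the closed subgroup of $GL(8n,\R)$ generated by all $e^{t\mathsf A(Q)}$, with $t$ real and $Q$ a constant real matrix.

We claim that on the $\mathcal G$-orbit of a nondegenerate $Y$, the pair $(\Phi^1,\Psi^1)$ takes every value in $\mathcal R^2$. With $\mathsf H(R)=[\mathsf E(1),\mathsf F(R)]$, we have
$$
[\mathsf H(R),\mathsf E(S)]=\mathsf E(RS+SR),\qquad[\mathsf H(R),\mathsf F(S)]=-\mathsf F(RS+SR).
$$
The Lie algebra of $\mathcal G$ contains $\mathsf A(0)$ and $\mathsf F(Q)$ for real $Q$, hence also their bracket $\mathsf H(Q)$. Since $[\mathsf H(1),\mathsf A(0)]=2\mathsf E(1)-2\mathsf F(\lambda)$, it contains $\mathsf E(1)$ and $\mathsf F(\lambda)$, and therefore $\mathsf E(Q)$ and $\mathsf H(\lambda)$. Repeated brackets with $\mathsf H(\lambda)$ give all $\mathsf E(R)$ and $\mathsf F(R)$. These have square zero, so $\mathcal G$ contains $1+\mathsf E(R)$ and $1+\mathsf F(R)$.

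Apply $1+\mathsf E(t)$ with a generic real $t$, so that $\Phi_0\ne0$ and $\Psi_0\ne0$. Next apply $1+\mathsf F(Q)$ with a generic real $Q$, so that the second components of $\Phi'$ and $\Psi'$ are units of $\mathcal R$. Finally apply $1+\mathsf E(R)$ with $R=\bigl(\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\bigr)$. This adds $a$ times the first unit to $\Phi^1$ and $b$ times the second unit to $\Psi^1$, which proves the claim.

Now fix $\ell>0$. For a potential $Q$ of length less than $\ell$, let $\mathcal Z(Q)$ be the set of pairs $(\mathsf P,Y)$ such that $\mathsf P$ is a real polynomial of degree at most $m+1$ in the $\Phi_j^1,\Psi_j^1$ that vanishes along the solution with initial value $Y$. This is an algebraic subset of a fixed finite-dimensional space. By Hilbert's basis theorem, we can choose $Q$ for which $\mathcal Z(Q)$ is minimal under inclusion.

Let $(\mathsf P,Y)\in\mathcal Z(Q)$ with $Y$ nondegenerate, and let $Y_1$ be the terminal value of the solution. Prolonging $Q$ can only shrink $\mathcal Z(Q)$, so short prolongations do not change it. Hence $\mathsf P$ vanishes at
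$$
e^{t_k\mathsf A(Q_k)}\cdots e^{t_1\mathsf A(Q_1)}Y_1
$$
for every $k$, all small $t_i>0$ and all $\|Q_i\|\le1$. By analyticity it vanishes there for all real $t_i$ and $Q_i$, and thus on $\mathcal GY_1$. The claim gives $\mathsf P=0$.

So $Q$ has the independence property. Following $Q$ by $Q^\top$ preserves that property, gives $\int(Q-Q^\top)=0$, and keeps the length below $2\ell$.
\end{proof}

\subsection{The Amplitude Operator}
Let $R_t$ be the rotation of $\R^2$ through the angle $t$, and fix $\vartheta\in[0,1]$. In $\mathcal H=L^2((0,2\pi),\R^2)$, consider $\partial^2$ with the self-adjoint boundary conditions
$$
\Phi(2\pi)=R_{2\pi\vartheta}\Phi(0),\qquad\Phi'(2\pi)=R_{2\pi\vartheta}\Phi'(0).
$$
An orthonormal eigenbasis is given by
\begin{equation}
\label{basis}
(2\pi)^{-1/2}R_{(\vartheta-l)\theta}\,v,\qquad l\in\mathbb Z,\quad v\in\{(1,0),(0,1)\},
\end{equation}
with eigenvalues $-(l-\vartheta)^2$. Let $\mathbb B$ be the closed unit ball of $\R^n$. For an operator $T$ on an $n$-dimensional space, let $\mathrm{ch}(T)\in\R^n$ be the vector of nonleading coefficients of its characteristic polynomial.

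\begin{lem}
\label{envelope}
There are $\gamma,s>0$ and potentials $Q_h$ on $(0,2\pi)$, affine in $h\in\mathbb B$, such that $L_h=\partial^2+Q_h$ has the following properties for every $h\in\mathbb B$.
\begin{enumerate}[\rm(i)]
\item On fixed neighborhoods of $0$ and $2\pi$, $Q_h$ is one fixed multiple of the identity. Moreover $\int(Q_h-Q_h^\top)=0$, and on some subinterval $Q_h$ is a potential from Lemma \ref{word}.
\item The spectrum of $L_h$ in $\re\lambda\ge-2\gamma$ lies in $|\lambda|<\gamma$ and has total algebraic multiplicity $n$. The restriction $L_h^c$ to the corresponding spectral subspace has a cyclic vector.
\item $|\mathrm{ch}(s^{-1}L_h^c)-h|<1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1: A cluster of eigenvalues.} Take an interval $I_0$ with closure in $(0,2\pi)$, and subintervals $I_1,\dots,I_{n-1}$ of $I_0$ with disjoint closures. Let $\varphi_i$ be the positive normalized first Dirichlet eigenfunction of $I_i$, extended by zero. Define a diagonal potential $Q^K$ as follows. Its first entry is $(\pi/|I_0|)^2$ on $I_0$, its second entry is $(\pi/|I_i|)^2$ on $I_i$ for $i\ge1$, and both entries are $-K$ elsewhere.

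The operator $L^K=\partial^2+Q^K$ is self-adjoint. As $K\to\infty$, the quadratic form of $-L^K$ increases to the corresponding Dirichlet form on $H_0^1(I_0)\times\bigoplus_{i\ge1}H_0^1(I_i)$. By the min-max principle and the compactness of $H^1\subset L^2$, the eigenvalues and spectral projections converge. Hence there is $\gamma>0$ such that, for large $K$, all eigenvalues lie below $-3\gamma$ except for $n$ of them, which tend to zero. The projection $\Pi^K$ associated with these $n$ eigenvalues converges in norm to the orthogonal projection $\Pi^\infty$ onto the span of
$$
\mathsf f_0=(\varphi_0,0),\qquad\mathsf f_i=(0,\varphi_i)\quad(1\le i<n).
$$

\textit{Step 2: Coupling.} Put $m_i=\int\varphi_0\varphi_i>0$. For $t\in\R^n$, define
$$
G(t)=\begin{pmatrix}t_0\mathbf 1_{I_0}&\sum_{i\ge1}t_im_i^{-1}\mathbf 1_{I_i}+c(t)\mathbf 1_{I'}\\[2pt] \sum_{i\ge1}m_i^{-1}\mathbf 1_{I_i}&\sum_{i\ge1}i\,\mathbf 1_{I_i}\end{pmatrix}.
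$$
Here $I'$ is an interval with closure in $(0,2\pi)\setminus\bar I_0$, and the affine function $c(t)$ is chosen so that $\int(G-G^\top)=0$. In the basis $(\mathsf f_i)$, the compression $\Pi^\infty G(t)\Pi^\infty$ has the matrix $A(t)$ with entries
$$
A_{00}=t_0,\qquad A_{0i}=t_i,\qquad A_{i0}=1,\qquad A_{ii}=i\qquad(1\le i<n),
$$
and zeros elsewhere. Its characteristic polynomial is
$$
(\lambda-t_0)\prod_{j=1}^{n-1}(\lambda-j)-\sum_{i=1}^{n-1}t_i\prod_{j\ne0,i}(\lambda-j).
$$
Thus $t\mapsto\mathrm{ch}(A(t))$ is an affine bijection of $\R^n$. Let $t(h)$ be its inverse. The vector $\mathsf f_0$ is cyclic for every $A(t)$. Indeed, modulo $\mathsf f_0$, an invariant subspace containing $\mathsf f_0$ contains $\sum_{i\ge1}\mathsf f_i$ and is invariant under $\diag(1,\dots,n-1)$.

Put $s=\|L^K\Pi^K\|^{1/2}+1/K$ and $L_h=L^K+sG(t(h))$. Then $L_h$ is a bounded perturbation, of size $O(s)$, of the self-adjoint operator $L^K(1-\Pi^K)$. For large $K$, its spectrum is therefore located as in (ii). Let $\Pi_h$ be its Riesz projection for the circle $|\lambda|=\gamma$. Expanding the resolvent to first order on this circle gives
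$$
\Pi_h=\Pi^K+O(s),\qquad L_h\Pi_h=s\,\Pi^KG(t(h))\Pi^K+O(s^2).
$$
In the basis $(\Pi_h\mathsf f_i)$, the matrix of $s^{-1}L_h^c$ thus tends to $A(t(h))$ as $K\to\infty$, uniformly on $\mathbb B$. Fix $K$ so large that (ii) and (iii) hold.

\textit{Step 3: Independence.} On a short interval with closure in $(0,2\pi)\setminus(\bar I_0\cup\bar I')$, replace the potential $-K$ by one from Lemma \ref{word}. Then (i) holds. As the interval shrinks, the change is a uniformly bounded multiplication operator that tends to zero strongly. The resolvents are compact, so they converge in norm, uniformly in $h$. The spectrum in $\re\lambda\ge-2\gamma$ stays in a fixed compact set because the potentials are uniformly bounded. Hence (ii) and (iii) persist when the interval is short enough.
\end{proof}

\subsection{Proof of Theorem \ref{linear}}
\label{apdx-linear}
It suffices to show that every sequence $d\to0$ has a subsequence along which the conclusion eventually holds. Put $\kappa=\sqrt{r/(2d)}$ and $k=\lfloor\kappa\rfloor$. Passing to a subsequence, assume that $\kappa-k\to\vartheta$, and take $Q_h$, $\gamma$ and $s$ from Lemma \ref{envelope}. All limits below are along this sequence and are uniform in $h\in\mathbb B$.

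\textit{Step 1: The coefficients.} Define step functions $\omega,\sigma_0,\sigma_1,\sigma_2$ by
\begin{equation}
\label{Q}
Q_h=\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}-\frac{\sigma_0}{4}\begin{pmatrix}1&0\\0&1\end{pmatrix}-\frac18\begin{pmatrix}\sigma_1&\sigma_2\\ \sigma_2&-\sigma_1\end{pmatrix}.
\end{equation}
Mollify them on $I$ at the scale $\kappa^{-1/2}$, keeping their names. The mollified functions are uniformly bounded and converge in $L^1$ to the original ones. We have $\omega'=O(\kappa^{1/2})$ and $\int\omega=0$, and $\sigma_1,\sigma_2$ vanish near $\theta=0$. Therefore
\begin{gather*}
\sigma=\sigma_0+\sigma_1\cos2(k+\vartheta)\theta+\sigma_2\sin2(k+\vartheta)\theta,\\
a=\sqrt{2\alpha_0/r}\,\exp\Bigl(\kappa^{-1}\int_0^\theta\omega\Bigr)\qquad(0\le\theta<2\pi)
\end{gather*}
are smooth functions on $I$. By $\mathrm{(H_3)}$, $D''(\bar q)\ne0$, so $-D'$ is invertible near $\bar q$. Define $p$ and $\beta$ by
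$$
\alpha=-D'(p)=\frac r2a^2,\qquad\beta=\frac r2a^{-2}(1+\kappa^{-2}\sigma).
$$
Then $p\to\bar q$, $\beta\to r^2/(4\alpha_0)=\beta_0$ and $p''=O(\kappa^{-1/2})$, uniformly on $I$. This gives the required smallness.

Consider $T_h=(2d)^{-1}\diag(a^{-1},a)\,\A\,\diag(a,a^{-1})$ in $L^2(I)^2$. Since $a^{\mp1}\partial^2a^{\pm1}=(\partial\pm\omega/\kappa)^2$, we have $T_h=T^0+B_h$ with
$$
T^0=\frac12\begin{pmatrix}\partial^2+2\kappa^2&\kappa^2\\ \kappa^2&-\partial^2\end{pmatrix},\qquad B_h=\frac\omega\kappa\,\partial+\frac12\begin{pmatrix}0&0\\ \sigma&0\end{pmatrix}+O(\kappa^{-1/2}).
$$
The last term is a multiplication operator. The strip in assertion (i) corresponds to $0\le\re\lambda\le\kappa^2/2$ for $T_h$.

\textit{Step 2: Large spectral parameters.} The operator $T^0$ is self-adjoint. At frequency $j\ge0$ its eigenvalues are $-\lambda_j$ and $\kappa^2+\lambda_j$, where
\begin{equation}
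\label{disp}
\lambda_j=\frac{(j^2-\kappa^2)^2}{2\bigl(\kappa^2+\sqrt{\kappa^4+(j^2-\kappa^2)^2}\bigr)}\ge\frac{(j-\kappa)^2}{6}.
\end{equation}
Let $S$ multiply frequency $j$ by $1+j/\kappa$. Then $B_hS^{-1}$ is uniformly bounded. Suppose that $-2\gamma\le\re\lambda\le\kappa^2/2$ and $|\lambda|\ge R$, where $\max(1,4\gamma)\le R\le\kappa^2$. The distance from $\lambda$ to each of the two eigenvalues at frequency $j$ is then at least $(R+\lambda_j)/2$. Since $1+j/\kappa\le2+|j-\kappa|$, \eqref{disp} gives
$$
\|S(\lambda-T^0)^{-1}\|\le CR^{-1/2}.
$$
Fix a large $R>2\sup_h\|Q_h\|_\infty$. For small $d$, the series
\begin{equation}
\label{neumann}
(\lambda-T_h)^{-1}=(\lambda-T^0)^{-1}\sum_{j\ge0}\bigl[B_hS^{-1}\cdot S(\lambda-T^0)^{-1}\bigr]^j
\end{equation}
converges uniformly in this region, so the region contains no spectrum of $T_h$.

\textit{Step 3: Convergence to the amplitude operator.} Put $e(t)=(\cos t,\sin t)$, and define $\iota:\mathcal H\to L^2(I)^2$ by
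$$
(\iota\Phi)(\theta)=\bigl(\Phi(\theta)\cdot e((k+\vartheta)\theta)\bigr)\,(1,-1).
$$
It has norm at most $\sqrt2$, and it maps the basis vector \eqref{basis} to
$$
(2\pi)^{-1/2}\bigl(v\cdot e((k+l)\theta)\bigr)(1,-1).
$$
For $|l|\le\sqrt k$, this differs by $o(1)$ from a unit eigenvector of $T^0$ with eigenvalue $-\lambda_{k+l}$, obtained by adjusting the constant vector $(1,-1)$. Let $W:\mathcal H\to L^2(I)^2$ be a real unitary map that sends the basis vectors with $|l|\le\sqrt k$ to these eigenvectors. Then $W\Phi-\iota\Phi\to0$ for each $\Phi\in\mathcal H$. We use $W$ to regard all operators as acting in $\mathcal H$.

For fixed $l$, we have $\lambda_{k+l}\to(l-\vartheta)^2$. The bound \eqref{disp} controls the remaining eigenvalues. Hence, at $\lambda=iR$,
$$
(\lambda-T^0)^{-1}\to(\lambda-\partial^2)^{-1},\qquad S(\lambda-T^0)^{-1}\to2(\lambda-\partial^2)^{-1}
$$
in norm. Both limits are compact.

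Let $\Phi$ and $\Psi$ be vectors of the basis \eqref{basis}. Write $\Phi^\perp=(\Phi^2,-\Phi^1)$ and $e=e((k+\vartheta)\theta)$. Then
$$
\langle B_hW\Phi,W\Psi\rangle=\int_0^{2\pi}\Bigl(2\omega\,(\Phi^\perp\cdot e)-\frac\sigma2\,(\Phi\cdot e)\Bigr)(\Psi\cdot e)\,d\theta+o(1).
$$
We have $2e(t)e(t)^\top=1+\bigl(\begin{smallmatrix}\cos2t&\sin2t\\ \sin2t&-\cos2t\end{smallmatrix}\bigr)$. By the Riemann--Lebesgue lemma and \eqref{Q}, the integral therefore tends to $\langle Q_h\Phi,\Psi\rangle$. Thus $B_hS^{-1}\to Q_h/2$ in the weak operator topology.

A bounded, weakly convergent sequence of operators converges in norm once it is multiplied on both sides by compact operators. By induction, each term of \eqref{neumann} at $\lambda=iR$ converges in norm, and so $(iR-T_h)^{-1}\to(iR-L_h)^{-1}$ in norm. It follows that the resolvents converge in norm on compact subsets of the resolvent set of $L_h$, and that the Riesz projections converge; see \cite[Chapter IV, \S\S2.6 and 3.4]{ka76}.

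\textit{Step 4: The Jordan block.} By Steps 2 and 3 and Lemma \ref{envelope}(ii), for small $d$ the spectrum of $T_h$ in $-2\gamma\le\re\lambda\le\kappa^2/2$ lies in $|\lambda|<\gamma$ and has total multiplicity $n$. Let $T_h^c$ be the corresponding restriction. By Lemma \ref{envelope}(iii), the continuous map $h\mapsto h-\mathrm{ch}(s^{-1}T_h^c)$ sends $\mathbb B$ into itself. Brouwer's theorem gives a point $h_d$ at which $T_{h_d}^c$ is nilpotent.

Pass to a subsequence with $h_d\to h$. Then $L_h^c$ is nilpotent and has a cyclic vector, so $(L_h^c)^{n-1}\ne0$. Hence $(T_{h_d}^c)^{n-1}\ne0$ for small $d$. This proves (i).

\textit{Step 5: Independence.} Let $(\Phi_j)$ and $(\Psi_j)$ be Jordan chains of $L_h$ and $L_h^*$ at zero. Apply the Riesz projection of $T_{h_d}$ to the $W\Phi_j$, and its adjoint to the $W\Psi_j$. This gives bases of the two generalized kernels. Their first and second components, respectively, satisfy
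$$
w_j-\Phi_j\cdot e\to0,\qquad\psi_j+\Psi_j\cdot e\to0\qquad\text{in $L^2$}.
$$
Suppose that (ii) fails for $T_{h_d}$ along a subsequence. Normalize the coefficients of the linear relations and pass to a limit. We obtain a nonzero polynomial $\mathsf P$ of degree at most $m+1$ such that $\mathsf P((\Phi_j\cdot e)_j,(\Psi_j\cdot e)_j)\to0$ in measure. These functions are uniformly bounded, so the integrals of their squares tend to zero. By the Riemann--Lebesgue lemma, the limit of those integrals is also
$$
\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\mathsf P\bigl((\Phi_j(\theta)\cdot e(t))_j,(\Psi_j(\theta)\cdot e(t))_j\bigr)^2dt\,d\theta.
$$
The integrand is continuous, so it vanishes identically. Setting $t=0$ gives a polynomial identity among the $\Phi_j^1,\Psi_j^1$. This contradicts Lemmas \ref{word} and \ref{envelope}(i).

Returning from $T_{h_d}$ to $\A$ multiplies each $w_j$ and each $\psi_i$ by the positive function $a$. This does not affect (ii). \qed

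\subsection{Proof of Theorem \ref{main}}
\label{apdx-main}
We first verify the hypothesis of Proposition \ref{reduction}. The argument is familiar from the theory of Hamiltonian operators and Riccati equations; compare \cite{lrr02}.

\begin{lem}
\label{split}
Let $\A$ be as in Theorem \ref{linear}, and let $\pr(w,v)=w$ on $X=E\times E$. Let $\A_b$ be obtained from $\A$ by replacing $\beta$ with $\beta+b$. For all smooth $b$ that are small in $E$, the operator $\A_b$ has a splitting with constants independent of $b$. Its center space is the spectral subspace of the $n$ eigenvalues near zero.
\end{lem}

\begin{proof}
The operator $\A$ is a bounded perturbation of $\mathcal D=\diag(d\partial^2,r-d\partial^2)$, which is self-adjoint in $X$. Its spectrum is therefore discrete and lies in a horizontal strip. Neither operator has spectrum on $\re\lambda=r/2$. For large $|\lambda|$ in any double sector about the imaginary axis that omits the real axis, their resolvents are $O(|\lambda|^{-1})$ and differ by a compact operator of norm $O(|\lambda|^{-2})$.

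Take positively oriented contours $\Gamma_-$ and $\Gamma_+$ around the parts of both spectra to the left and to the right of this line. Let $\Gamma_-$ end in rays of arguments $\pm3\pi/4$ and $\Gamma_+$ in rays of arguments $\pm\pi/4$. The formulas
$$
T_\pm(t)=\frac1{2\pi i}\int_{\Gamma_\pm}e^{\lambda t}(\lambda-\A)^{-1}d\lambda\qquad(\mp t>0)
$$
define a forward semigroup $T_-$ and a backward semigroup $T_+$, which annihilate each other. The same integrals for $\mathcal D$ tend strongly, as $t\to0$, to the projections $P_-^0(w,v)=(w,0)$ and $P_+^0(w,v)=(0,v)$. The difference of the resolvents is absolutely integrable. Hence $T_\pm(t)$ has a strong limit $P_\pm$, and $P_\pm-P_\pm^0$ is compact. Cauchy's theorem gives $P_-+P_+=1$.

Let $X_u=P_+X$, and split $P_-X=X_s\oplus X_c$ by the Riesz projection at zero. The contour integrals and Theorem \ref{linear}(i) give the estimates (a) for some $\gamma\in(0,r/6)$. They also give $\|T_+(t)\|=o(e^{rt/2})$ as $t\to-\infty$.

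Solutions of the linear equation satisfy
$$
\frac d{dt}\,e^{-rt}\langle w,v\rangle=e^{-rt}\int_I(\alpha v^2+\beta w^2)\,d\theta.
$$
For a forward solution in $P_-X$ with $w(0)=0$, the quantity $e^{-rt}\langle w,v\rangle$ vanishes at $t=0$ and at $+\infty$, so the solution is zero. The same holds for a backward solution in $P_+X$ with $v(0)=0$. Thus $P_-^0P_-+P_+^0P_+$ is injective. It is a compact perturbation of the identity, so it is invertible. This proves (b).

The operator $\A_b-\A$ is bounded and small. The same contours therefore serve for $\A_b$, with uniform resolvent bounds, and the projections depend continuously on $b$ in norm. Hence the constants can be chosen independently of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\varepsilon<\bar x/2$, and that $F_0'>\varepsilon$ and $F_0''<-\varepsilon$ on $[\bar x-\varepsilon,\bar x+\varepsilon]$. Take $n_0,m,n,\Lambda,P$ and $B$ from Proposition \ref{scalar}. Fix a smooth cutoff $\chi_0$ that is supported in $(\bar x-\varepsilon,\bar x+\varepsilon)$ and equals one near $\bar x$.

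The values \eqref{jet} can be achieved by adding to $F_0$ the product of $\chi_0(x)$ and a quadratic polynomial in $x$ whose coefficients are smooth in $\theta$. Choose $\varepsilon'<\varepsilon/2$ so small that this term and its first two derivatives in $x$ are bounded by $\varepsilon/2$ whenever $|p-\bar q|+|\beta-\beta_0|+|\nu|<2\varepsilon'$. Theorem \ref{linear} now provides $d_0$. Fix $d<d_0$ and the corresponding $p,\beta$. The only remaining parameter is $\tau\downarrow0$, and all constants below are independent of it.

\textit{Step 1: The linear part.} Let $e_0,\dots,e_{n-1}$ be a Jordan basis of the generalized kernel, in which $\A$ has the matrix $J$. Let $e_i^*$ be the dual basis of the generalized kernel of $\A^*$. For small $b$, let $\Pi_b$ be the Riesz projection of $\A_b$ near zero, and let $A(b)$ be the matrix of $\A_b$ in the basis $(\Pi_be_j)$. Since $\Pi_0\Pi_b\Pi_0=\Pi_0+O(\|b\|^2)$, the analytic map $b\mapsto A(b)$ satisfies
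$$
A(b)_{ij}=J_{ij}+\int_Ib\,\psi_iw_j\,d\theta+O(\|b\|^2).
$$
By Theorem \ref{linear}(ii) with $l=1$, it is a local diffeomorphism from the span of the functions $\psi_iw_j$ onto a neighborhood of $J$.

Put $\Delta_\tau=\diag(1,\tau,\dots,\tau^{n-1})$. Since $\Lambda$ is a companion matrix, $\Lambda_\tau=\tau\Delta_\tau\Lambda\Delta_\tau^{-1}$ tends to $J$. Hence $A(b_\tau)=\Lambda_\tau$ for some $b_\tau\to0$ in that span. From now on $e_j,e_i^*,w_j,\psi_i$ refer to $\A_{b_\tau}$, with the basis just described. They are smooth, and as $\tau\to0$ they converge in $H^1$ to their values for $\A$.

\textit{Step 2: The nonlinear part.} The polynomial $P$ has degree at most $m$ and involves only the first $n_0$ coordinates. As $n=2mn_0$, the coefficients of $z\mapsto\tau^nP(\Delta_\tau^{-1}z)$ are $O(\tau^{n-m(n_0-1)})$, and hence $O(\mu)$ for
$$
\mu=\tau^{n/2+1}.
$$
The Gram matrices of the families in Theorem \ref{linear}(ii) have uniformly bounded inverses for small $\tau$. We can therefore choose $g_l$ in the span of the $l$th family, with $\|g_l\|_E=O(\mu)$, such that $g(\theta,w)=\sum_{l=0}^mg_l(\theta)w^l$ satisfies
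\begin{equation}
\label{moments}
\Bigl(\int_I\psi_i\,g\Bigl(\theta,\sum_jz_jw_j\Bigr)d\theta\Bigr)_{0\le i<n}=\tau^nP(\Delta_\tau^{-1}z)\,\e\quad\text{for every $z\in\R^n$}.
\end{equation}

\textit{Step 3: The technology.} Choose $R_0$ such that $\|\sum z_je_j\|_X<R_0-1$ for all $z\in B$ and all small $\tau$. Let $\chi_1$ be a smooth compactly supported function on $\R$ that equals one on the range of every $w$ with $\|w\|_E\le3R_0$. Put
$$
G(\theta,w)=\chi_1(w)\int_0^wg(\theta,s)\,ds,\qquad\rho=\mu^2.
$$
Let $F_1$ be the modification of $F_0$ described at the start of the proof, which achieves \eqref{jet} with $\beta+b_\tau$ in place of $\beta$. Define
$$
F(\theta,x)=F_1(\theta,x)-\frac{\rho^2}{p(\theta)}\,G\Bigl(\theta,\frac{x-\bar x}{\rho}\Bigr).
$$
The last term is supported in $|x-\bar x|\le C\rho$. It is $O(\mu)$, as are its first two derivatives in $x$. Thus $F$ is an $\varepsilon$-perturbation of $F_0$ for small $\tau$.

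Substitute $x=\bar x+\rho w$ and $q=p+\rho v$ in \eqref{ham}. By Taylor's formula, $y=(w,v)$ satisfies
\begin{equation}
\label{scaled}
\dot y=\A_{b_\tau}y+N_0(y)+N_1(y),\qquad N_0(y)=(0,g(\cdot,w)),
\end{equation}
on the ball $\|y\|_X<3R_0$. Since $E$ is a Banach algebra on which smooth functions act smoothly, $\|N_0\|_{C^2}=O(\mu)$ and $\|N_1\|_{C^1}=O(\rho)$ on that ball.

\textit{Step 4: Reduction.} Multiply $N_0+N_1$ by a fixed smooth function of $\|y\|_X^2$ that equals one for $\|y\|_X\le R_0$ and zero for $\|y\|_X\ge2R_0$. By Lemma \ref{split}, Proposition \ref{reduction} applies for small $\tau$ and gives $H$ with $\|H\|_{C^1}=O(\mu)$. Identify $z\in\R^n$ with $\sum z_je_j$. For $z\in B$, the cutoff equals one near $z+H(z)$, and
$$
\|N_0(z+H(z))-N_0(z)\|_{C^1(B)}\le C\|N_0\|_{C^2}\|H\|_{C^1}=O(\mu^2).
$$
By \eqref{moments}, the reduced equation on $B$ is
$$
\dot z=\Lambda_\tau z+\tau^nP(\Delta_\tau^{-1}z)\,\e+\mathcal E(z),\qquad\|\mathcal E\|_{C^1(B)}=O(\mu^2)=O(\tau^{n+2}).
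$$
Put $z(t)=\Delta_\tau\zeta(\tau t)$, and note that $\Delta_\tau B\subset B$. Then
$$
\zeta'=\Lambda\zeta+P(\zeta)\,\e+\tau^{-1}\Delta_\tau^{-1}\mathcal E(\Delta_\tau\zeta).
$$
Since $\|\tau^{-1}\Delta_\tau^{-1}\|=\tau^{-n}$, the last term is $O(\tau^2)$ in $C^1(B)$. Fix a sufficiently small $\tau$. By Proposition \ref{scalar}, the reduced equation realizes $Z$ within $\varepsilon$, with an embedding $\Theta_0:M\to\Delta_\tau B$.

\textit{Step 5: Optimality.} Define
$$
\Theta=\bar x+\rho\,\pr\circ(\Theta_0+H\circ\Theta_0).
$$
This is a $C^1$ embedding by Proposition \ref{reduction}(i). Let $\hat K$ be the lift of $\Theta_0(M)$ to the graph of $H$. For $\xi$ in a small neighborhood $O$ of $\Theta(M)$, Proposition \ref{reduction}(ii) gives a solution $y$ with $\bar x+\rho\,\pr\,y(0)=\xi$. It stays within $Ce^{-\gamma t}\dist(\xi,\Theta(M))$ of a solution in $\hat K$, where $C$ and $\gamma$ may now depend on $\tau$.

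After shrinking $O$, both solutions remain in $\|y\|_X<R_0$, where the cutoff equals one. They therefore solve \eqref{scaled}. Since $\rho$ is small, they yield regular solutions of \eqref{ham} with $|x-\bar x|<\varepsilon$ and $|q-\bar q|<\varepsilon$. By Proposition \ref{suff}, these give the unique optimal pairs from their initial states. This proves (i)--(iii).
\end{proof}

\end{document}
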